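\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\mfvs}{\mathit{mfvs}}
\newcommand{\amfvs}{\mathit{amfvs}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf An Optimal Gap for (A)cyclic Feedback Vertex Sets in Oriented Chordal Graphs}
\bigskip

Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
A feedback vertex set (FVS) of a digraph is acyclic if it induces no cycle. Rusu studied minimum FVS and minimum acyclic FVS on 3c-digraphs, in which every cycle contains the vertices of a 3-cycle, and showed that it is NP-hard to choose between the values $D$ and $D+1$ for the minimum size of a FVS.

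We prove that, for every fixed $\eps>0$, it is NP-hard to distinguish the 3c-digraphs on $N$ vertices that have an \emph{acyclic} FVS of size at most $(1/3+\eps)N$ from those in which \emph{every} FVS has size at least $(1-\eps)N$. This holds even for orientations of chordal graphs, and the constant $1/3$ is best possible unless $\mathrm{P}=\mathrm{NP}$. The reduction starts from ordinary {\sc Label Cover} and does not use unique games. The same gap follows for not-all-equal versus standard assignments of monotone 3-SAT formulas. It also follows that 2-colorable oriented chordal graphs are NP-hard to color, without monochromatic cycles, with any fixed number of colors.

Finally, we consider the choice between two given values $D<D'$ of the optimum. For minimum FVS on oriented chordal graphs it is NP-hard, under Turing reductions, even if $D'\geq(3-\eps)D$. For minimum acyclic FVS on tournaments it is NP-hard even if $D'\geq N^{1-\eps}D$.
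\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a digraph with $N$ vertices. A set of vertices is \emph{acyclic} if it induces no directed cycle, and it is a \emph{feedback vertex set} (FVS) if its complement is acyclic. The problem MFVS asks for the minimum size $\mfvs(G)$ of a FVS, and {\sc Acyclic MFVS} asks for the minimum size $\amfvs(G)$ of an acyclic FVS. An acyclic FVS exists iff $G$ is \emph{2-colorable}, where a coloring is a partition of $V$ into acyclic sets. In a \emph{3c-digraph}, the vertex set of every cycle contains that of a 3-cycle. Reading the 3-cycles as clauses then turns the two problems into special cases of {\sc Min Ones Monotone 3-SAT} and of its not-all-equal (NAE) variant.

The main theorem of Rusu \cite{Rusu} states that these four problems are NP-complete on 3c-digraphs, and on the corresponding formulas, even when the optimum is known to be $D$ or $D+1$. The same paper shows that 2-colorability of 3c-digraphs is NP-complete, and asks whether the main theorem extends to smaller classes. The strongest bounds for 3c-digraphs that we found in the literature come from tournaments. On tournaments, MFVS is NP-hard to approximate within $2-\eps$, by the reduction in \cite{Speck} and the recent result on {\sc Vertex Cover} in \cite{OAIvc}. Deciding 2-colorability is NP-hard \cite{Fox}, and so is coloring a 2-colorable tournament with three colors \cite{KN}. Tournaments cannot give much more: MFVS has a 2-approximation on them \cite{Lok,MS}, and a 2-colorable tournament can be colored with ten colors in polynomial time \cite{KN}. On general digraphs MFVS is hard to approximate within every constant (see \cite{Sve} under the Unique Games Conjecture, and \cite{OAIfvs}), but on 3c-digraphs it has an immediate 3-approximation.

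Without any restriction on the formula, {\sc Min Ones Monotone 3-SAT} is vertex cover in 3-uniform hypergraphs, and a NAE assignment is a 2-coloring of the hypergraph. The factors $2-\eps$ \cite{DGKR} and $1+\sqrt2-\eps$ \cite{KM} were shown NP-hard directly. The gap between $(1/3+\eps)N$ and $(1-\eps)N$ follows from the Unique Games Conjecture \cite{KR}, which is proved in the recent preprint \cite{OAIug}. That route gives hypergraphs which are only \emph{almost} 2-colorable \cite{BK}. For hypergraphs which are exactly 2-colorable, coloring with a fixed number of colors is NP-hard \cite{DRS}, and finding an independent set of size $\eps N$ is hard under the $d$-to-1 Conjecture \cite{KS} (see \cite{OAI21} for the proof of its 2-to-1 case). We know of no earlier result that combines exact 2-colorability with a color class of size $(1/3+\eps)N$, even for unrestricted hypergraphs.

In this paper we obtain both properties, on orientations of chordal graphs. This subclass of the 3c-digraphs contains the tournaments and can be recognized in linear time, whereas recognizing 3c-digraphs is coNP-complete \cite{CHMS}. Our main result (Theorem~\ref{thm:main}) is that, for every fixed $\eps>0$, it is NP-hard to distinguish on this class between
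\[
\amfvs(G)\leq(1/3+\eps)N\qquad\hbox{and}\qquad \mfvs(G)\geq(1-\eps)N .
\]
Since $\mfvs(G)\leq\amfvs(G)$, this single gap applies to all four problems, and to 2-colorability as well. The reduction passes through an intermediate object called a \emph{phase system}, as outlined below.

\begin{center}
{\small
\begin{tabular}{lclcl}
3-SAT instance&$\rightarrow$&phase system&$\rightarrow$&oriented chordal graph\\ \hline
satisfiable&$\Rightarrow$&circular&$\Rightarrow$&an acyclic FVS has size at most $(1/3+\eps)N$\\ \hline
unsatisfiable&$\Rightarrow$&recurrent&$\Rightarrow$&every acyclic set has size at most $\eps N$\\ \hline
\end{tabular}}
\end{center}

The plan of the first step is borrowed. It uses circle-valued tables glued along the projections of a layered game, amplitudes with a geometric law, Austin's junta theorem \cite{Austin}, and an alignment lemma based on the Ramsey and minimax theorems. To the best of our recollection, this is the method of the OpenAI preprint on independent sets in 3-colorable graphs \cite{OAIcol}, and we credit it there. We need a different conclusion from the theorem of that preprint, so we give a complete proof. In the second step, the basic gadget is a vertex that closes 3-cycles over two completely joined sets. It is familiar from the recursive tournaments of large chromatic number \cite{Berger}, and arcs that advance a cyclic label appear in \cite{Sve}. Our construction arranges these gadgets so that the underlying graph is chordal and no constant is lost.

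Section~\ref{sect:def} contains the definitions and the two external results on which the proofs rest. Section~\ref{sect:phase} builds the phase systems. Section~\ref{sect:hard} builds the digraphs and proves the main theorem. Section~\ref{sect:choice} returns to the choice between two values, and Section~\ref{sect:concl} concludes.

\section{Definitions and notations}\label{sect:def}

Cycles of digraphs are directed, and $[r]=\{1,\ldots,r\}$. We set $\amfvs(G)=\infty$ if $G$ has no acyclic FVS. An undirected graph is \emph{chordal} if each of its cycles of length at least four has a chord. Equivalently, its vertices can be ordered so that the earlier neighbors of each vertex are pairwise adjacent. An \emph{oriented chordal graph} is obtained by giving one direction to each edge of a chordal graph. It is a 3c-digraph, since a shortest cycle within the vertex set of a given cycle has no chord.

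For a set of 3-literal clauses, a truth assignment is \emph{standard} if each clause has a true literal, and \emph{NAE} if each clause has a true and a false literal. When all literals are positive, {\sc Min1-M 3-SAT} and {\sc Min1-M-NAE 3-SAT} ask for the minimum number of true variables in a standard and in a NAE assignment, respectively. Following \cite{Rusu}, the \emph{representative graph} of such a formula has the arcs $uv,vw,wu$ for each clause $(u\vee v\vee w)$. The formula is \emph{strongly 3-covered} if each cycle of this graph contains the three variables of a clause.

Given an oriented chordal graph $G=(V,E)$, let $\mathcal F(G)$ be the formula on the variable set $V$ with one clause $(u\vee v\vee w)$ for each 3-cycle $uvw$.

\begin{claim}\label{cl:formula}
$\mathcal F(G)$ is strongly 3-covered. A set $S\subseteq V$ is the set of true variables of a standard (resp.\ NAE) assignment iff $S$ is a FVS (resp.\ an acyclic FVS) of $G$.
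\end{claim}

\begin{proof}
The representative graph is a subgraph of $G$, and a set of vertices is acyclic in $G$ iff it contains no 3-cycle.
\end{proof}

\begin{rmk}\label{rmk:three}
In a 3c-digraph, the union of a maximal family of disjoint 3-cycles is a FVS of size at most $3\,\mfvs(G)$. A maximal family of disjoint clauses gives the same ratio for {\sc Min1-M 3-SAT}.
\end{rmk}

Our reduction starts from the following problem.
\medskip

\noindent{\sc Label Cover}\\
{\bf Input:} A bipartite multigraph with edge set $\mathcal E$, two alphabets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e=(u,v)$, where $u$ is the left end.\\
{\bf Goal:} Choose labels $\ell(u)\in\Sigma$ on the left and $\ell(v)\in\Sigma'$ on the right so as to maximize the fraction of edges with $\pi_e(\ell(u))=\ell(v)$. The maximum is the \emph{value} of the instance.

\begin{claim}[PCP theorem and parallel repetition \cite{ALMSS,Raz}]\label{cl:lc}
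For every $\gamma>0$ there are fixed alphabets $\Sigma,\Sigma'$ and a polynomial reduction from 3-SAT to {\sc Label Cover} such that satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\gamma$.
\end{claim}

Let $\T=\mathbb R/\Z$, and let $\|y\|$ be the distance from $y\in\T$ to $0$. Cubes $[0,1]^n$ and tori $\T^n$ carry the uniform probability measure and the \emph{maximum} distance over the coordinates. All Lipschitz constants on them refer to this distance. For $u>0$, the heat operator $P_u$ on $\T^n$ multiplies the Fourier coefficient of index $k\in\Z^n$ by $e^{-u|k|^2}$, where $|k|^2=\sum_i k_i^2$.

\begin{claim}[Hypercontractivity \cite{Weissler}]\label{cl:hyper}
For every $u>0$ there is $p\in(1,2)$ such that $\|P_ug\|_2\leq\|g\|_p$ for all $n$ and all bounded measurable $g:\T^n\to\mathbb R$.
\end{claim}

The case $n=1$ is in \cite{Weissler}, and the general case follows by the usual tensorization.

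Finally, a \emph{phase system} is a finite set $\Omega$ together with two subsets $R^+(\omega),R^-(\omega)\subseteq\Omega$ for each $\omega\in\Omega$. An element $\omega$ of a set $Z\subseteq\Omega$ is \emph{exposed in $Z$} if at least one of $R^+(\omega)$ and $R^-(\omega)$ is disjoint from $Z$. The system is called:
\begin{itemize}
\item \emph{$\eta$-circular} if there is a map $\psi:\Omega\to\T$ such that $\|\psi(\omega')-\psi(\omega)-1/3\|\leq\eta$ whenever $\omega'\in R^+(\omega)$, and $\|\psi(\omega')-\psi(\omega)+1/3\|\leq\eta$ whenever $\omega'\in R^-(\omega)$;
\item \emph{$\eta$-recurrent} if every set $Z\subseteq\Omega$ has at most $\eta|\Omega|$ exposed elements.
\end{itemize}

\section{From Label Cover to phase systems}\label{sect:phase}

\subsection{Properties of Lipschitz functions}

For $f:[0,1]^n\to\mathbb R$, let $\E_if$ be the average of $f$ over the $i$-th coordinate, and let $\Inf_i(f)=\|f-\E_if\|_1$. For $J\subseteq[n]$, let $f_J$ be the average of $f$ over all the coordinates outside $J$. The next claim is a form of Austin's theorem \cite{Austin}, proved by Friedgut's method \cite{Friedgut}. Its constants do not depend on $n$.

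\begin{claim}\label{cl:junta}
For every $\delta>0$ there is $\tau(\delta)>0$ such that, for all $n$, every 1-Lipschitz function $f:[0,1]^n\to\mathbb R$ satisfies:
\begin{itemize}
\item[i)] $\sum_i\Inf_i(f)\leq1$;
\item[ii)] $\|f-f_J\|_1\leq\delta$, where $J=\{i\mid\Inf_i(f)\geq\tau(\delta)\}$.
\end{itemize}
In particular, $|J|\leq1/\tau(\delta)$.
\end{claim}

\begin{proof}
The function $f$ is differentiable almost everywhere, with $\sum_i|\partial_if|\leq1$. On each segment in direction $i$, the oscillation of $f$ is at most the integral of $|\partial_if|$. Thus $\Inf_i(f)\leq\E|\partial_if|$, which gives \emph{i)}.

For \emph{ii)}, define $g(y)=f(2\|y_1\|,\ldots,2\|y_n\|)$ on $\T^n$. This substitution preserves the uniform measure in each coordinate, so $\Inf_i(g)=\Inf_i(f)$ and $\|g-g_J\|_1=\|f-f_J\|_1$. As $g$ is 2-Lipschitz,
\[
\sum_k|k|^2|\widehat g(k)|^2=\frac1{4\pi^2}\,\E\sum_i|\partial_ig|^2\leq1 .
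\]
The function $H=g-g_J$ consists of those Fourier terms of $g$ for which $k_i\neq0$ for some $i\notin J$. Let $u=\delta^2/4$. Since $(1-e^{-z})^2\leq z$ for $z\geq0$, we have $\|H-P_uH\|_2^2\leq u$. Take $p$ from Claim~\ref{cl:hyper}. Using $|g-\E_ig|\leq1$ and then \emph{i)}, we get
\[
\|P_uH\|_2^2\leq\sum_{i\notin J}\|P_u(g-\E_ig)\|_2^2\leq\sum_{i\notin J}\|g-\E_ig\|_p^2\leq\sum_{i\notin J}\Inf_i(f)^{2/p}\leq\tau(\delta)^{2/p-1}.
\]
Choose $\tau(\delta)$ so that the last term is at most $\delta^2/4$. Then $\|H\|_1\leq\|H\|_2\leq\delta$.
\end{proof}

\subsection{Properties of separated lists}

If $X=\{x_1<\cdots<x_n\}$ is a set of integers and $P\subseteq[n]$, we write $X_P=\{x_p\mid p\in P\}$.

\begin{claim}\label{cl:spread}
For all $n\geq1$ and $\delta>0$ there are an integer $r$ and a random $n$-subset $X$ of $[r]$, with rational probabilities, such that
\[
\Pr[X_P\in\mathcal H]-\Pr[X_{P'}\in\mathcal H]\leq\delta
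\]
for all $P,P'\subseteq[n]$ of equal size and all families $\mathcal H$ of subsets of $[r]$.
\end{claim}

\begin{proof}
Consider the finite zero-sum game in which the first player chooses $X$, the second player chooses $(P,P',\mathcal H)$, and the first player pays $\mathbf 1[X_P\in\mathcal H]-\mathbf 1[X_{P'}\in\mathcal H]$. Against a fixed mixed strategy of the second player, the cost of $X$ has the form
\[
\sum_{P,P'}w_{P,P'}\bigl(f_{P,P'}(X_P)-f_{P,P'}(X_{P'})\bigr),
\]
where the weights $w_{P,P'}\geq0$ sum to $1$ and the functions $f_{P,P'}$ take values in $[0,1]$. Color each $Y\subseteq[r]$ of size at most $n$ with the vector $(\lfloor f_{P,P'}(Y)/\delta\rfloor)_{P,P'}$. The number of colors is bounded in terms of $n$ and $\delta$. By Ramsey's theorem, for $r$ large enough in terms of $n$ and $\delta$, there is an $n$-set $X$ whose subsets of equal size have equal colors. Its cost is at most $\delta$.

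By the minimax theorem, the first player has a mixed strategy that costs at most $\delta$ against every $(P,P',\mathcal H)$. It can be taken rational, because the payoffs are integers.
\end{proof}

Consider sets $A(I)\subseteq L$, each of size at most $d$, indexed by the non-empty sets $I\subseteq[r]$ of size at most $s$. Here $L$ is an arbitrary set. We say that these lists are \emph{separated} if $A(I)\cap A(I')=\emptyset$ whenever $\max I<\min I'$. An $s$-subset $B$ of $[r]$ is \emph{aligned} with the lists if there is a map $\kappa:L\to B$ such that
\begin{equation}\label{eq:aligned}
\kappa(A(I))\subseteq I\quad\hbox{for every non-empty }I\subseteq B .
\end{equation}

\begin{claim}\label{cl:align}
For all $s,d\geq1$ and $\xi>0$ there are an integer $r$ and a rational distribution $\mu$ on the $s$-subsets of $[r]$ with the following property. For every family of separated lists of size at most $d$, a set $B$ drawn from $\mu$ is aligned with probability at least $1-\xi$.
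\end{claim}

\begin{proof}
Apply Claim~\ref{cl:spread} with $n=2s+1$ and $\delta=\xi/(2^ssd)$. Write the random set as
\[
c_0<b_1<c_1<b_2<\cdots<b_s<c_s,
\]
and let $\mu$ be the law of $B=\{b_1,\ldots,b_s\}$.

Fix separated lists, and number the elements of each list. For an element $a$ of some list, let $j(a)=\max\{\min I\mid a\in A(I)\}$. By separation,
\begin{equation}\label{eq:helly}
\min I\leq j(a)\leq\max I\quad\hbox{whenever }a\in A(I).
\end{equation}

Fix a non-empty $P\subseteq[s]$, an index $p\in[s]\setminus P$ and a number $i\in[d]$. For $c\in\{c_{p-1},c_p\}$, consider the event that $A(B_P)$ has an $i$-th element $a$ and that $j(a)\leq c$. Since $p\notin P$, the rank of $c$ in $B_P\cup\{c\}$ is the same for both choices of $c$. The two events can therefore be written as $B_P\cup\{c_{p-1}\}\in\mathcal H$ and $B_P\cup\{c_p\}\in\mathcal H$, with the same family $\mathcal H$. The first event implies the second. By Claim~\ref{cl:spread}, the probability that $a$ exists and satisfies $c_{p-1}<j(a)\leq c_p$ is at most $\delta$.

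With probability at least $1-\xi$, this happens for no triple $(P,p,i)$. In that case, set $\kappa(a)=b_p$ whenever $c_{p-1}<j(a)\leq c_p$, and define $\kappa$ arbitrarily on the rest of $L$. If $a\in A(B_P)$, then such an index $p$ exists by (\ref{eq:helly}), and it belongs to $P$. This proves (\ref{eq:aligned}).
\end{proof}

\subsection{The reduction}

Fix a rational $\eta\in(0,1)$. We choose the following constants, in this order.
\begin{enumerate}
\item $\xi=\eta^2/16$, $\tau=\tau(\xi)$, $m=\lceil4/\tau\rceil$, and a rational $\lambda$ with $0<\lambda\leq\xi\tau/2$. A \emph{random amplitude} takes each value $k\in\{0,\ldots,m\}$ with probability proportional to $\lambda^k$.
\item An integer $s$ such that, with probability at least $1-\xi$, one of $s$ independent random amplitudes equals $m$.
\item $\delta=\xi\tau/(4s)$ and $d=m^s\lceil1/\tau(\delta/s)\rceil$.
\item $r$ and $\mu$, given by Claim~\ref{cl:align} for $s,d,\xi$, and then $\gamma=\xi/(4^rd^2)$.
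\item A multiple $Q$ of $3m$ such that $2/Q\leq\delta$ and $2sm/Q\leq\xi$. Let $\T_Q\subseteq\T$ be the set of multiples of $1/Q$.
\end{enumerate}

Given a 3-SAT instance $\mathcal C$, apply Claim~\ref{cl:lc} with this $\gamma$. We use a layered form of the resulting instance, as in \cite{DGKR}. A \emph{chain} is any sequence $(e_1,\ldots,e_{r-1})\in\mathcal E^{r-1}$. Write $e_h=(u_h,v_h)$. For $i\in[r]$, the \emph{question} of the chain in layer $i$ and its set of labels are
\[
q_i=(v_1,\ldots,v_{i-1},u_i,\ldots,u_{r-1}),\qquad L_i=(\Sigma')^{i-1}\times\Sigma^{r-i}.
\]
For $i\leq j$, the map $\pi_{ij}:L_i\to L_j$ applies $\pi_{e_h}$ in each position $h$ with $i\leq h<j$, and leaves the other positions unchanged. Thus $\pi_{jk}\circ\pi_{ij}=\pi_{ik}$.

A \emph{point} is a pair $(q,x)$, where $q$ is a question in some layer $i$ and $x:L_i\to\T_Q$. Join any two points $(q,x)$ and $(q,x')$ by a link of length $\max_a\|x(a)-x'(a)\|$. For each chain, each $i<j$ and each $x:L_j\to\T_Q$, join $(q_j,x)$ and $(q_i,x\circ\pi_{ij})$ by a link of length $0$. Let $\dist$ be the minimum of $1$ and the shortest path distance. For a point $z=(q,x)$ and $\alpha=\pm1/3$, the point $z+\alpha$ is obtained by adding $\alpha$ to every value of $x$.

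Now choose independently a uniform chain and a set $B$ with law $\mu$. For each $j\in B$, choose independently a random amplitude $t_j$ and a uniform table $\theta_j\in[0,1]^{L_j}$. Put
\begin{equation}\label{eq:x}
x(t,\theta)=\sum_{j\in B}\frac{t_j}{m}\;\theta_j\circ\pi_{1j}\pmod 1,
\end{equation}
which is a map from $L_1$ to $\T$. Let $\bar\theta$ be obtained by rounding each entry of $\theta$ down to a multiple of $m/Q$. Then $(q_1,x(t,\bar\theta))$ is a point, and $x(t,\bar\theta)$ is within distance $sm/Q$ of $x(t,\theta)$.

The law of $(B,t,\bar\theta)$ is finite, rational, and independent of $\mathcal C$. By repeating outcomes, we obtain a set $\Omega$ of size $O(|\mathcal E|^{r-1})$ and a point $z(\omega)$ for each $\omega\in\Omega$, such that $z(\omega)$ has the law of $(q_1,x(t,\bar\theta))$ when $\omega$ is uniform. Define
\[
R^{\pm}(\omega)=\{\omega'\in\Omega\mid\dist(z(\omega)\pm1/3,\,z(\omega'))\leq\eta\}.
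\]
There are polynomially many points, so this phase system is computed in polynomial time.

\begin{claim}\label{cl:circ}
If $\mathcal C$ is satisfiable, then the phase system is $\eta$-circular.
\end{claim}

\begin{proof}
A labeling $\ell$ that satisfies all edges gives a label $\ell(q)$ to each question, and $\pi_{ij}(\ell(q_i))=\ell(q_j)$ on every chain. Along each link, the map $\Psi(q,x)=x(\ell(q))$ varies by at most the length of the link. Hence it is 1-Lipschitz for $\dist$. Moreover $\Psi(z+\alpha)=\Psi(z)+\alpha$. We can thus take $\psi(\omega)=\Psi(z(\omega))$.
\end{proof}

\begin{claim}\label{cl:inv}
Assume that $\mathcal C$ is unsatisfiable. Let $F$ be a map from the points to $[0,1]$ which is 1-Lipschitz for $\dist$, and let $\alpha=\pm1/3$. Then
\[
\E_{\omega\in\Omega}\,|F(z(\omega)+\alpha)-F(z(\omega))|\leq8\xi .
\]
\end{claim}

\begin{proof}
For each question $q$ in layer $i$, fix a 1-Lipschitz extension $f_q:\T^{L_i}\to[0,1]$ of $F(q,\cdot)$. For instance, let $f_q(y)$ be the minimum of $1$ and of all the numbers $F(q,x)+\max_a\|y(a)-x(a)\|$. The map $F$ is constant along links of length $0$. By rounding $y$ to $\T_Q^{L_i}$, we get on every chain
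\begin{equation}\label{eq:cons}
|f_{q_1}(y\circ\pi_{1i})-f_{q_i}(y)|\leq2/Q\leq\delta\qquad\hbox{for all }y\in\T^{L_i}.
\end{equation}

We associate lists with each chain. Let $I\subseteq[r]$ satisfy $1\leq|I|\leq s$, let $i=\min I$, and let $t\in[m]^I$. The function
\begin{equation}\label{eq:local}
(\theta_j)_{j\in I}\ \longmapsto\ f_{q_i}\Bigl(\sum_{j\in I}\frac{t_j}m\;\theta_j\circ\pi_{ij}\Bigr)
\end{equation}
is $s$-Lipschitz on a cube whose coordinates are the pairs $(j,b)$ with $j\in I$ and $b\in L_j$. Divide it by $s$ and apply Claim~\ref{cl:junta} with accuracy $\delta/s$. We obtain a set $J(I,t)$ of at most $1/\tau(\delta/s)$ coordinates, determined by the function (\ref{eq:local}). We also obtain a function $g_{I,t}$ of these coordinates alone, whose $L^1$ distance to (\ref{eq:local}) is at most $\delta$. Put
\[
J(I)=\bigcup_{t\in[m]^I}J(I,t),\qquad A(I)=\{\pi_{jr}(b)\mid(j,b)\in J(I)\}\subseteq L_r .
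\]
Both sets have size at most $d$. The rest of the proof consists of four affirmations.
\medskip

(A1) \emph{With probability at least $1-2\xi$ over the chain and $B$, the set $B$ is aligned with the lists $A(I)$.}
\medskip

Let $h=\max I<\min I'$, and fix all the edges of the chain except $e_h$. The functions (\ref{eq:local}) for $I$ depend on $e_h$ only through $u_h$, and those for $I'$ only through $v_h$. So the $h$-th entries of the labels in $J(I)$ form a list of at most $d$ elements of $\Sigma$ that depends only on $u_h$. In the same way, $J(I')$ gives a list of at most $d$ elements of $\Sigma'$ that depends only on $v_h$.

If $A(I)$ meets $A(I')$, then $\pi_{e_h}$ maps an element of the first list to an element of the second. Give each vertex of the {\sc Label Cover} instance a random label from its list, or any label if the list is empty. Each such edge $e_h$ is then satisfied with probability at least $1/d^2$. Therefore these edges form a fraction at most $d^2\gamma$ of $\mathcal E$.

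There are at most $4^r$ pairs $(I,I')$, so the lists are separated with probability at least $1-\xi$. As $B$ is independent of the chain, (A1) follows from Claim~\ref{cl:align}.
\medskip

In (A2)--(A4) we fix a chain, an aligned set $B$, and a map $\kappa:L_r\to B$ satisfying (\ref{eq:aligned}). Note that $\kappa$ does not depend on $t$ or $\theta$. Write $f=f_{q_1}$, and define for $\varphi\in[0,1]^B$
\[
H_{t,\theta}(\varphi)=f\bigl(x(t,\theta)+\varphi\circ\kappa\circ\pi_{1r}\bigr),\qquad w_j(t,\theta)=\Inf_j(H_{t,\theta}).
\]
The function $H_{t,\theta}$ is 1-Lipschitz. By Claim~\ref{cl:junta},
\begin{equation}\label{eq:total}
\sum_{j\in B}w_j(t,\theta)\leq1\qquad\hbox{for all }t,\theta .
\end{equation}

Call $t$ \emph{full} if $t_{j^*}=m$ for some $j^*\in B$, and in that case take the least such $j^*$. Let $\theta^\varphi$ be obtained from $\theta$ by adding $\varphi\circ\kappa\circ\pi_{j^*r}$ to the table $\theta_{j^*}$, modulo $1$. This table has coefficient $1$ in (\ref{eq:x}). Hence, for full $t$,
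\begin{equation}\label{eq:absorb}
x(t,\theta^\varphi)=x(t,\theta)+\varphi\circ\kappa\circ\pi_{1r},\quad\hbox{and $\theta^\varphi$ is uniform for each fixed $\varphi$.}
\end{equation}

(A2) \emph{Let $t$ be full. With probability at least $1-\xi$ over $\theta$, all $j\in B$ with $t_j=0$ satisfy $w_j(t,\theta)<\tau$.}
\medskip

Let $I=\{j\in B\mid t_j>0\}$, and let $g=g_{I,t|_I}$. By (\ref{eq:cons}), we have $\E_\theta|f(x(t,\theta))-g(\theta)|\leq2\delta$. By (\ref{eq:absorb}), this gives
\[
\E_{\theta,\varphi}\,|H_{t,\theta}(\varphi)-g(\theta^\varphi)|\leq2\delta .
\]
The function $g$ reads an entry $\theta_{j^*}(b)$ only if $\pi_{j^*r}(b)\in A(I)$, and then $\kappa(\pi_{j^*r}(b))\in I$. So $g(\theta^\varphi)$ does not depend on $\varphi_j$ for $j\in B\setminus I$. It follows that $\E_\theta\,w_j(t,\theta)\leq4\delta$ for each such $j$. By Markov's inequality and a union bound, the probability of failure is at most $4s\delta/\tau=\xi$.
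\medskip

(A3) \emph{Let $\theta$ be arbitrary. With probability at least $1-\xi$ over $t$, all $j\in B$ with $t_j>0$ satisfy $w_j(t,\theta)<\tau$.}
\medskip

Suppose that $t_j>0$, and let $t'$ be obtained by decreasing $t_j$ by one. Then $|H_{t,\theta}-H_{t',\theta}|\leq1/m$ everywhere, so $w_j(t',\theta)\geq w_j(t,\theta)-2/m\geq w_j(t,\theta)-\tau/2$. For fixed $j$ the map $t\mapsto t'$ is injective, and the probability of $t$ is $\lambda$ times that of $t'$. Using (\ref{eq:total}), we obtain
\[
\sum_{j\in B}\Pr_t[t_j>0\hbox{ and }w_j(t,\theta)\geq\tau]\ \leq\ \lambda\sum_{j\in B}\Pr_t[w_j(t,\theta)\geq\tau/2]\ \leq\ \frac{2\lambda}\tau\ \leq\ \xi .
\]

(A4) \emph{We have $\E_{t,\theta}\,|f(x(t,\theta)+\alpha)-f(x(t,\theta))|\leq5\xi$.}
\medskip

The vectors $t$ that are not full contribute at most $\xi$, by the choice of $s$. For full $t$, (\ref{eq:absorb}) shows that the expectation over $\theta$ equals
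\[
\E_\theta\,\E_\varphi\,|H_{t,\theta}(\varphi+\alpha)-H_{t,\theta}(\varphi)|,
\]
where $\alpha$ is added modulo $1$ to each coordinate of $\varphi$. By (A2) and (A3), the pairs $(t,\theta)$ with $t$ full and $\max_jw_j(t,\theta)\geq\tau$ contribute at most $2\xi$. For each remaining pair, Claim~\ref{cl:junta} applies with $J=\emptyset$, so $H_{t,\theta}$ is within $L^1$ distance $\xi$ of a constant. As $\varphi+\alpha$ is uniform, the inner expectation is then at most $2\xi$. This proves (A4).
\medskip

We now average over the chain and $B$. By (A1), this adds at most $2\xi$ to the bound in (A4). Replacing $\theta$ with $\bar\theta$ adds at most $2sm/Q\leq\xi$. The total is at most $8\xi$.
\end{proof}

\begin{thm}\label{thm:phase}
For every fixed rational $\eta\in(0,1)$, a polynomial algorithm transforms each 3-SAT instance into a phase system which is $\eta$-circular if the instance is satisfiable, and $\eta$-recurrent otherwise.
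\end{thm}

\begin{proof}
The first case is Claim~\ref{cl:circ}. In the second case, let $Z\subseteq\Omega$ be non-empty and put $F(z)=\min_{\omega'\in Z}\dist(z,z(\omega'))$. If $\omega$ is exposed in $Z$, then $F(z(\omega))=0$, and $F(z(\omega)+\alpha)>\eta$ for at least one $\alpha=\pm1/3$. By Claim~\ref{cl:inv}, such elements form a fraction at most $2\cdot8\xi/\eta=\eta$ of $\Omega$.
\end{proof}

\section{Hardness results}\label{sect:hard}

We first turn a phase system into a digraph (Subsection~\ref{sub:graph}) and study its acyclic sets (Subsection~\ref{sub:acyclic}). The main theorem follows in Subsection~\ref{sub:np}.

\subsection{From phase systems to oriented chordal graphs}\label{sub:graph}

Take a phase system with $n$ elements, and identify $\Omega$ with $\Z_n=\{0,\ldots,n-1\}$ in any way. Fix an integer $k\geq2$. Order the alphabet $\Lambda=[k]\times\Z_n\times\{0,1\}$ lexicographically, and place the words of $\Lambda^k$ on a line in lexicographic order. For $0\leq i\leq k$, a \emph{cell of level $i$} is a word $c\in\Lambda^{k-i}$. We identify it with the interval formed by the words that begin with $c$. Thus a cell $c$ of level $i\geq1$ is divided into the cells $c\beta$, $\beta\in\Lambda$, of level $i-1$.

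For $i\in[k]$, the \emph{vertices of level $i$} of the digraph $G$ are the triples $v=(h,c,e)$, where $h\in\Lambda^i$ is called the \emph{history} of $v$, $c$ is a cell of level $i$, and $e\in\Z_n$. Let $(g,\sigma,b)$ be the last letter of $h$. Then:
\begin{itemize}
\item the \emph{type} of $v$ is $\omega(v)=e+\sigma\in\Omega$, computed modulo $n$;
\item the \emph{left half} and the \emph{right half} of $v$ are the consecutive cells $c(g,e,0)$ and $c(g,e,1)$;
\item the \emph{span} of $v$ is the union of its two halves.
\end{itemize}
Vertices with the same history have disjoint spans. The bit $b$ only serves to give all levels the same size $n|\Lambda|^k$. The number of vertices is $N=kn(2kn)^k$, which is polynomial in $n$ for fixed $k$.

We define the arcs together with a set $K(h)$ of vertices for each history $h$. For the empty history this set is empty. The other histories are treated by increasing length. To treat $h$, let $h'$ be $h$ without its last letter, and start with $K=K(h')$. Then \emph{insert} the vertices $v$ with history $h$ one at a time, in any order. To insert $v$, first add for each $u\in K$:
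\begin{enumerate}
\item the arc $uv$, if the span of $u$ is entirely to the left of the span of $v$;
\item the arc $vu$, if the span of $u$ is entirely to the right of the span of $v$;
\item the arc $vu$, if the span of $u$ lies in the left half of $v$ and $\omega(u)\in R^+(\omega(v))$;
\item the arc $uv$, if the span of $u$ lies in the right half of $v$ and $\omega(u)\in R^-(\omega(v))$.
\end{enumerate}
Then remove from $K$ (but not from $G$) the vertices whose spans lie in the span of $v$, and add $v$ to $K$. When all the vertices with history $h$ have been inserted, set $K(h)=K$.

\begin{claim}\label{cl:chordal}
At every moment, the vertices of $K$ have disjoint spans, and any two of them are joined by an arc from left to right. The digraph $G$ is an oriented chordal graph. Each of its 3-cycles can be written $vuu'$ with $\omega(u)\in R^+(\omega(v))$ and $\omega(u')\in R^-(\omega(v))$.
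\end{claim}

\begin{proof}
Consider the insertion of a vertex $v$ of level $i$. A vertex $u\in K$ either has the same history as $v$, or has a smaller level. In the latter case its span lies in a cell of level $i-1$. So the span of $u$ is either disjoint from that of $v$, or contained in one half of $v$. The first statement now follows by induction from rules 1 and 2.

An arc is only created when the later of its two ends is inserted, and at most one rule applies to each pair. The earlier neighbors of $v$ all belong to $K$ when $v$ is inserted, so they are pairwise adjacent. Hence $G$ is an oriented chordal graph.

Finally, let $vuu'$ be a 3-cycle whose last inserted vertex is $v$. Both $u$ and $u'$ belong to $K$ at that moment, so $u$ is to the left of $u'$. The arc $vu$ comes from rule 2 or 3, and the arc $u'v$ from rule 1 or 4. Only the combination of rules 3 and 4 puts $u$ to the left of $u'$.
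\end{proof}

\subsection{Properties of acyclic sets}\label{sub:acyclic}

\begin{claim}\label{cl:yes}
If the phase system is $\eta$-circular and $\eta<1/12$, then $\amfvs(G)\leq(1/3+2\eta)N$.
\end{claim}

\begin{proof}
Give each vertex $v$ the phase $\psi(\omega(v))\in\T$, and let $\rho=1/3+2\eta<1/2$. By Claim~\ref{cl:chordal}, the phases of a 3-cycle cut $\T$ into three open intervals, each of length at most $\rho$. Let $W\subseteq\T$ be a closed interval of length $\rho$. Neither $W$ nor its complement fits inside one of these three intervals, so each of them contains a phase of the 3-cycle. Since $G$ is a 3c-digraph, the vertices with phase in $W$ form an acyclic FVS. When $W$ is placed uniformly at random, the expected size of this set is $\rho N$.
\end{proof}

\begin{claim}\label{cl:no}
If the phase system is $\eta$-recurrent, then every acyclic set $A$ of $G$ satisfies $|A|\leq(4/k+2\eta)N$.
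\end{claim}

\begin{proof}
For a history $h$ of length $i$ and a cell $c$ of level $i$, let $Z(h,c)\subseteq\Omega$ be the set of types of the vertices in $A\cap K(h)$ whose spans lie in $c$. Let $a_i$ be the probability that $\omega\in Z(h,c)$, for independent uniform $h$, $c$ and $\omega$. Then $a_0=0$ and $a_k\leq1$. Let $y_i$ be the fraction of the vertices of level $i$ that belong to $A$. We show that
\begin{equation}\label{eq:step}
y_i\leq2(a_i-a_{i-1})+2/k+2\eta\qquad(1\leq i\leq k).
\end{equation}
All levels have the same size, so the claim follows by averaging (\ref{eq:step}) over $i$.

Fix a history $h'$ of length $i-1$, a cell $c$ of level $i$ and a type $\omega$. Let $p$ be the fraction of the letters $\beta\in\Lambda$ such that $\omega\in Z(h',c\beta)$. Let $x$ be the fraction of the letters $\beta$ such that $\omega$ is exposed in $Z(h',c\beta)$.

Extend $h'$ to $h$ by a uniform letter $(g,\sigma,b)$. Put $e=\omega-\sigma$ and $v=(h,c,e)$. The vertex $v$ has type $\omega$, and $(g,e)$ is uniform in $[k]\times\Z_n$. Let $y=\Pr[v\in A]$ and $p'=\Pr[\omega\in Z(h,c)]$. We prove that
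\begin{equation}\label{eq:point}
y\leq2(p'-p)+2/k+2x .
\end{equation}

{\bf Case 1:} $p=0$. The vertex $v$ belongs to $K(h)$, so $v\in A$ implies $\omega\in Z(h,c)$. Hence $y\leq p'$, which gives (\ref{eq:point}).

{\bf Case 2:} $p>0$. Some vertex of $A\cap K(h')$ has type $\omega$ and has its span in a cell $c\beta$. It remains in $K(h)$ unless $g$ is the first component of $\beta$. Therefore $p'\geq1-1/k$.

Let $Z_0=Z(h',c(g,e,0))$ and $Z_1=Z(h',c(g,e,1))$. With probability at least $1-2(1-p)-2x$, the type $\omega$ belongs to both sets and is exposed in neither. In that event, $A\cap K(h')$ contains a vertex $u$ in the left half of $v$ with $\omega(u)\in R^+(\omega)$, and a vertex $u'$ in the right half of $v$ with $\omega(u')\in R^-(\omega)$. Both are still in $K$ when $v$ is inserted, because the other vertices with history $h$ have spans disjoint from that of $v$. So $vuu'$ is a 3-cycle, and $v\notin A$. Thus $y\leq2(1-p)+2x$. Together with $1\leq p'+1/k$, this gives (\ref{eq:point}).

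Now average over $h'$, $c$ and $\omega$. The averages of $y$, $p'$ and $p$ are $y_i$, $a_i$ and $a_{i-1}$. The average of $x$ is at most $\eta$, by $\eta$-recurrence applied to each set $Z(h',c\beta)$. This proves (\ref{eq:step}).
\end{proof}

\subsection{NP-hardness results}\label{sub:np}

\begin{thm}\label{thm:main}
For every fixed $\eps\in(0,1/3)$, it is NP-hard to distinguish between the following cases for an oriented chordal graph $G$ with $N$ vertices:
\begin{itemize}
\item $G$ has an acyclic FVS of size at most $(1/3+\eps)N$;
\item every FVS of $G$ has size at least $(1-\eps)N$.
\end{itemize}
Likewise, for strongly 3-covered monotone formulas on $N$ variables, it is NP-hard to distinguish those having a NAE assignment with at most $(1/3+\eps)N$ true variables from those whose standard assignments all have at least $(1-\eps)N$ true variables.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:phase} with a rational $\eta\in(0,\eps/4]$, and build $G$ with $k=\lceil8/\eps\rceil$. This takes polynomial time, and $G$ is an oriented chordal graph by Claim~\ref{cl:chordal}. A satisfiable instance gives the first case by Claim~\ref{cl:yes}. An unsatisfiable instance gives the second case by Claim~\ref{cl:no}. The statement on formulas follows from Claim~\ref{cl:formula}.
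\end{proof}

\begin{rmk}
Unless $\mathrm P=\mathrm{NP}$, the constant $1/3$ cannot be replaced with any $c<1/3$. In the first case, the algorithm of Remark~\ref{rmk:three} would find a FVS of size at most $3(c+\eps)N$, which is less than $(1-\eps)N$ for small $\eps$.
\end{rmk}

\begin{cor}\label{cor:approx}
Fix $\eps\in(0,1)$ and an integer $q\geq2$. Unless $\mathrm P=\mathrm{NP}$, none of the following can be found in polynomial time for all 2-colorable oriented chordal graphs $G$ (the 2-coloring is not given):
\begin{itemize}
\item[i)] a FVS, acyclic or not, of size at most $(3-\eps)\,\amfvs(G)$;
\item[ii)] an acyclic set of size at least $\eps N$;
\item[iii)] a partition of the vertices into $q$ acyclic sets.
\end{itemize}
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with a parameter $\eps'<\min(\eps/12,1/q)$. In the first case of the theorem, each of the three objects yields an acyclic set of more than $\eps'N$ vertices. Such a set can be checked in polynomial time, and it does not exist in the second case.
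\end{proof}

\section{The 2-Choice problems with distant values}\label{sect:choice}

In the {\sc 2-Choice} version of a minimization problem, the input includes two integers $D<D'$, the optimum is promised to be one of them, and we must decide which. The version in \cite{Rusu} has $D'=D+1$. This promise is stronger than a gap, and for {\sc Acyclic MFVS} it requires every instance to have a solution. We now determine how far apart the two values can be.

\begin{thm}\label{thm:choice}
For every fixed $\eps\in(0,1)$, the {\sc 2-Choice} versions of MFVS on oriented chordal graphs and of {\sc Min1-M 3-SAT} on strongly 3-covered formulas are NP-hard under Turing reductions, even if $D'\geq(3-\eps)D$. They are polynomially solvable if $D'>3D$.
\end{thm}

\begin{proof}
The last statement follows from Remark~\ref{rmk:three}. For the hardness, it suffices by Claim~\ref{cl:formula} to consider digraphs. Let $G=(V,E)$ be an instance of Theorem~\ref{thm:main} with a rational parameter $\eps'>0$ such that $1/3+3\eps'\leq1/(3-\eps)$. By taking disjoint copies, we may assume that $N\geq1/\eps'$.

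Add two transitive tournaments $X$ and $Y$, with $\lceil\eps'N\rceil$ and $N$ vertices, and all the arcs from $V$ to $X$, from $X$ to $Y$ and from $Y$ to $V$. Each new vertex is adjacent to all other vertices, so the resulting digraph $G'$ is an oriented chordal graph. Every FVS of $G'$ contains one of $V$, $X$, $Y$. The set $V$ is a FVS of $G'$, and so is the union of $X$ with any FVS of $G$. Hence
\[
\mfvs(G')=\min\{N,\ |X|+\mfvs(G)\}.
\]
This is at most $N/(3-\eps)$ in the first case of Theorem~\ref{thm:main}, and exactly $N$ in the second case.

Ask the {\sc 2-Choice} question for $G'$ with $D'=N$ and with each integer $0\leq D\leq N/(3-\eps)$. In the first case, one of these questions satisfies the promise and has the answer $D$. In the second case, all of them satisfy the promise and have the answer $D'$.
\end{proof}

For the acyclic problems the ratio can be much larger, even on tournaments. The next construction adapts the gadget of \cite[Appendix A]{KN}, in which a 3-cycle forces the ends of each arc passing backwards over it to have different colors.

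\begin{claim}\label{cl:tour}
Let $\mathcal C$ be a 3-SAT instance with $n$ variables and $m$ clauses, let $D=n+11m+4$, and let $M\geq1$. One can build, in time polynomial in $D+M$, a tournament $T$ with $2(D+M+1)$ vertices such that $\amfvs(T)=D$ if $\mathcal C$ is satisfiable, and $\amfvs(T)=D+M$ otherwise.
\end{claim}

\begin{proof}
Introduce two variables $y,z$, and two further variables $p,q$ for each clause. Replace the clause $(l_1\vee l_2\vee l_3)$ with the triples
\[
(l_1,l_2,p),\qquad(\overline p,l_3,q),\qquad(\overline q,y,z),
\]
and with the three triples obtained from these by negating all literals.

A NAE assignment with $y$ true and $z$ false always exists: take $p=\overline{l_1}$ and $q=\overline{l_3}$. If $y$ and $z$ are both false, then $q$ must be false, and a suitable value of $p$ exists iff $l_1\vee l_2\vee l_3$ is true. So a NAE assignment with $y$ and $z$ both false exists iff $\mathcal C$ is satisfiable.

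The vertices of $T$ form the following blocks, from left to right:
\begin{itemize}
\item for each of the $6m$ triples, a 3-cycle whose vertices are its three literal occurrences;
\item a 3-cycle $\Delta_1$;
\item one singleton for each positive literal, $M$ singletons that are copies of $y$, and $M$ singletons that are copies of $z$;
\item a 3-cycle $\Delta_2$;
\item one singleton for each negative literal.
\end{itemize}
There are $18m+6+2(n+2m+2)+2M=2(D+M+1)$ vertices. Arcs between blocks go from left to right, except for the \emph{back arcs}. These go from each literal (but not from the copies) to its occurrences, and from each negative literal to the corresponding positive literal and its copies.

Consider a partition $(S,V(T)\setminus S)$. If both parts are acyclic, then each 3-cycle block meets both parts. Each back arc forms a 3-cycle with every vertex of $\Delta_1$ or with every vertex of $\Delta_2$, so its ends are in different parts. Conversely, these two conditions make both parts acyclic, since a cycle without back arcs stays within one block.

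The acyclic FVS are therefore obtained as follows. Choose a NAE assignment, and take the true literals, their copies, the occurrences of the false literals, and one or two vertices from each of $\Delta_1,\Delta_2$. Such a set has $n+2m+2$ literals, and three occurrences in each of the $3m$ pairs of opposite triples. Its least possible size for the given assignment is $D+jM$, where $j$ is the number of true variables among $y,z$. The claim follows.
\end{proof}

\begin{thm}\label{thm:achoice}
For every fixed $\eps\in(0,1)$, the {\sc 2-Choice} versions of {\sc Acyclic MFVS} on tournaments with $N$ vertices and of {\sc Min1-M-NAE 3-SAT} on strongly 3-covered formulas with $N$ variables are NP-hard. This holds both for $D'=D+1$ and for $D'\geq N^{1-\eps}D$.
\end{thm}

\begin{proof}
Apply Claim~\ref{cl:tour} with $D'=D+M$, taking $M=1$ or $M=D^c$ with $c=\lceil2/\eps\rceil$. In the latter case $N\leq6M$, so $D'/D\geq M^{1-1/c}\geq(N/6)^{1-\eps/2}$. This is at least $N^{1-\eps}$ for all sufficiently large instances. Tournaments are oriented chordal graphs, so Claim~\ref{cl:formula} gives the statement on formulas.
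\end{proof}

\begin{rmk}
The formulas that the arXiv version of \cite{Rusu} builds from unsatisfiable instances have no NAE assignment (see Claim~1 there). For the two problems of Theorem~\ref{thm:achoice}, they thus fall outside the promise that the optimum is $D$ or $D+1$. The case $M=1$ above always satisfies this promise.
\end{rmk}

\section{Conclusion}\label{sect:concl}

On oriented chordal graphs, it is NP-hard to find an acyclic set containing a fixed fraction of the vertices, even when the vertices can be split into two acyclic sets of relative sizes close to $1/3$ and $2/3$. The two values in the {\sc 2-Choice} problems of \cite{Rusu} may differ by a factor $3-\eps$ in the standard case and by a factor $N^{1-\eps}$ in the acyclic case, on smaller classes than the 3c-digraphs.

Some questions are left open. Which classes between tournaments and oriented chordal graphs still admit a 2-approximation for MFVS, or an efficient coloring of their 2-colorable members with a bounded number of colors? Our constants come from Ramsey's theorem and are very large. How fast can $\eps$ tend to $0$ with $N$ in Theorem~\ref{thm:main}? In particular, can 2-colorable oriented chordal graphs be colored with polylogarithmically many colors in polynomial time?

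\end{document}
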